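# Online Channel Allocation in Broadcast Networks with Requests of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Channel Allocation Problem*, each request is a set of at most $w$ out of $n$ topics and must be carried whole by one of $k$ channels. The cost is the largest number of topics on a channel. Gandhi, Khuller, Srinivasan and Wang gave an offline $\tilde O(n^{(w-1)/(w+1)})$-approximation algorithm. For all constants $w\ge2$ and $\epsilon>0$ we obtain the ratio $O(n^{(\sqrt w-1)/(\sqrt w+1)+\epsilon})$, and we obtain it *online*: each request is assigned irrevocably on arrival. The algorithm is randomized and runs in polynomial time, and its guarantee holds in expectation against an oblivious adversary. The same guarantee holds for the *Edge-Partitioning Problem* with distinct requests. Assuming that detecting a planted dense subhypergraph is hard below the log-density threshold, we also show that no polynomial-time algorithm, even offline, finds channel allocations with an exponent below $(w-1)/(\sqrt{w+1}+1)^2$. Our exponent equals $(w-1)/(\sqrt w+1)^2$.

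## 1 Introduction

This paper concerns packing problems in which the objects share their contents, so that placing similar objects together saves space. We lower the approximation ratios known for two such problems. Our second theme is that the lower ratios can be reached without knowing the input in advance.

The problems come from data dissemination. A transmitter has several multicast channels, and a user listens to one channel, which must carry every topic that the user wants. Grouping users with similar interests keeps the channels light. However, users subscribe over time, and it is undesirable to move those already being served. The transmitter then has to form the groups before it knows which interests will turn out to be similar.

**Problems and Results.** In the Channel Allocation Problem (CHA) we are given $n$ topics, $k$ channels and $m$ requests. Each request is a set of at most $w$ topics, where $w\ge2$ is a constant. Every request is assigned to a channel, and the *load* of a channel is the size of the union of its requests. We minimize the maximum load, whose optimal value is $L_{OPT}$. In the Edge-Partitioning Problem (EP) the requests are distinct and the number of channels is unlimited. A channel takes at most $k$ requests, and we minimize the sum of the loads.

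An *online* algorithm knows the topics, $k$ and $w$, and assigns each request permanently before seeing the next. It is *$\rho$-competitive* if, on every fixed sequence of requests, its expected cost is at most $\rho$ times the offline optimum. Put
$$\theta=\frac{\sqrt w-1}{\sqrt w+1}=\frac{w-1}{(\sqrt w+1)^2},\qquad \theta'=\frac{w-1}{(\sqrt{w+1}+1)^2}.$$

For every constant $\epsilon>0$, we give randomized polynomial-time $O(n^{\theta+\epsilon})$-competitive algorithms for CHA (Theorem 2.4) and EP (Theorem 3.1). The running time is $n^{\mathrm{poly}(w/\epsilon)}$. Under the planted dense subhypergraph hypothesis of Section 2.3, no polynomial-time algorithm outputs $O(n^{\theta'-\epsilon})$-approximate solutions to CHA (Theorem 2.5). Under that hypothesis, the best polynomial-time exponent for CHA is therefore $1-2/\sqrt w+O(1/w)$, both online and offline. We do not close the gap between $\theta'$ and $\theta$.

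| Exponent of $n$ for CHA | $w=2$ | $w=3$ | $w=4$ | $w=9$ |
|---|---|---|---|---|
| General bound of [9], offline | 0.333 | 0.500 | 0.600 | 0.800 |
| Best earlier bound known to us, offline | 0.172 | 0.400 | 0.600 | 0.800 |
| **Theorem 2.4, online** | **0.172** | **0.268** | **0.333** | **0.500** |
| Conditional lower bound, Theorem 2.5 | 0.134 | 0.222 | 0.286 | 0.462 |

For $w=2$ the online algorithm matches the best offline exponent. For every $w\ge3$ it improves on the earlier offline exponents.

**Related Work.** Gandhi *et al.* [9] introduced CHA. They gave the ratio $O(n^{\frac{w-1}{w+1}}(\lg n)^{1/w})$, a slightly better one for $w=2$, and constant-factor hardness for $w\ge4$. They obtained the same exponent for EP, which was first studied on graphs by Goldschmidt *et al.* [10]. Alistarh *et al.* [1] studied the online form of CHA under the name of min-max hypergraph partitioning. They analyze a low-memory greedy rule on random inputs with hidden clusters. Our inputs are arbitrary, but we use polynomial memory.

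A closely related problem is Minimum $p$-Union: choose a prescribed number of sets so that their union is smallest. By repeatedly covering a $1/k$ fraction of the remaining requests, an algorithm for it gives one for offline CHA with a logarithmic loss. This yields $O(n^{3-2\sqrt2+\epsilon})$ for $w=2$ from Chlamtáč, Dinitz and Krauthgamer [6], and $\tilde O(n^{2/5})$ for $w=3$ from Chlamtáč *et al.* [5]. It yields $O(m^{1/4+\epsilon})$ in general from Chlamtáč, Dinitz and Makarychev [7], who leave the case of bounded set size as an open problem. This reduction needs the whole input.

We build on several ideas from these and other papers. The exponent $\theta$ is the one suggested by the log-density heuristic of Bhaskara *et al.* [4], in its hypergraph form [7]. The last step in the proof of Lemma 2.3 adapts the "hair" and "backbone" steps of [4, 6, 7]. Paying only once for a small set of high-degree vertices is an idea from [7]. Our weight updates and rounding follow the approach of Alon *et al.* [2, 3] to online set cover and facility location. What we add is a polynomial family of growing candidate sets that can be maintained online, and a proof that this family suffices for every arrival order and every constant $w$.

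Proofs not given in the main text appear in the Appendix.

## 2 The Channel Allocation Problem

The algorithm is presented in Section 2.1, its guarantee in Section 2.2, and the lower bound in Section 2.3.

### 2.1 Algorithm

Fix $0<\epsilon<1$. Hidden constants may depend on $w$ and $\epsilon$. We assume that $n$ is large in terms of both, since otherwise one channel gives a constant ratio. A repeated request is sent to the channel of its first occurrence. We may therefore assume that the requests are distinct and nonempty, so there are at most $n^w$ of them.

Write a request as a tuple $e=(e_1,\dots,e_w)$, repeating a topic if necessary. A *$j$-vertex* is a topic tagged with the position $j\in[w]$, and we regard $e$ as a set of $w$ vertices. For a set $B$ of requests, $V_j(B)$ is its set of $j$-vertices, and $V_J(B)=\bigcup_{j\in J}V_j(B)$. The *$j$-degree* of $B$ is the largest number of its members that share a $j$-vertex.

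For a guess $L\in[1,n]$ of the optimal load, define
$$\lambda=\log_nL,\qquad p=p(L)=n^{w\lambda/(1+(w-1)\lambda)}.$$
Then $L\le p\le n$, and
$$p(L)\le n^\theta L. \tag{1}$$
Indeed, for $0<\lambda<1$ we have $\log_n(p/L)=(w-1)/(\frac1\lambda+\frac w{1-\lambda})$, and the denominator is at least $(1+\sqrt w)^2$ by Cauchy–Schwarz. For $\lambda\in\{0,1\}$ we have $p=L$. We also fix
$$\delta=\frac{\epsilon}{2w+9},\qquad \Lambda=n^\delta,\qquad r=\lceil w/\delta\rceil+1,\qquad D=6r^4.$$
Note that $\Lambda^r>n^w$ and $r\ge w+2$.

The main procedure, COVER$(L)$, declares each request a *hit* or a *miss*. It places the hits in *bundles*. A bundle has a *size*, fixed when it is created, that bounds the number of topics it will ever use. The misses form a sequence $M$, from which the procedure builds its candidate sets.

**Filters and windows.** A *filter* is a program of at most $D$ instructions. It starts with the sequence $M$, and each instruction forms a new subsequence of $M$ from sequences $B,B'$ already formed. We use the same letter for a filter and for its last sequence.

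A *window* is a triple $U=(B,J,c)$, where $B$ is a filter, $J\subseteq[w]$, and the *capacity* $c=c(U)$ is an integer in $[1,2wp]$. At any time, $U$ holds the first $c$ vertices to have appeared in $V_J(B)$, or all of them if there are fewer. Ties are broken by position. A window only grows.

The instructions are as follows, where $j\in[w]$ and $a,b\in\{1,\dots,n^w+1\}$. Larger values of $a,b$ would add nothing.

- RANK$(B,j,a,b)$ keeps $e\in B$ if its *rank* lies in $[a,b]$. The rank is the number of members of $B$ that contain $e_j$ and arrive no later than $e$.
- BLOCK$(B,j,a,b)$ numbers the $j$-vertices of $B$ in order of first appearance, and keeps $e\in B$ if the number of $e_j$ lies in $[a,b]$.
- FOLLOW$(B,B',j)$ keeps $e\in B$ if $e_j$ lies in a member of $B'$ that arrives no later than $e$.
- FREE$(B,J,c)$ keeps $e\in B$ if the window $U=(B,J,c)$ already held $e_j$ for all $j\in J$ when $e$ arrived, and $e$ was not *charged* to $U$ in the step below.
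- REST$(B,J,c)$ keeps the members of $B$ that FREE$(B,J,c)$ rejects.

The number of windows is $N=n^{O(wD)}$.

**Weights.** We keep a weight $x_U$ for each window and a weight $y_{U,W}$ for each ordered pair of windows. All weights start at $\eta=1/(2wnN^2)$. A request $e$ is processed as follows.

> **COVER$(L)$, on arrival of $e$**
>
> 1. For each $U$, let $y_U(e)=\sum_{W:\,e\subseteq U\cup W}y_{U,W}$ and $z_U=\min\{x_U,y_U(e)\}$.
> 2. If $\sum_Uz_U\ge1$, declare a hit and stop.
> 3. Otherwise declare a miss, and do the following for each $U$.
>    - If $x_U\le y_U(e)$, *charge* $e$ to $U$ and multiply $x_U$ by $1+1/c(U)$.
>    - If not, multiply $y_{U,W}$ by $1+1/c(W)$ for every $W$ with $e\subseteq U\cup W$.
> 4. Append $e$ to $M$. Update the filters, instruction by instruction, and then the windows.

Steps 1–3 use the windows as the earlier misses left them, so the definition is not circular. All four steps are deterministic.

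**Bundles.** We run $\lceil2w\ln n\rceil$ independent trials. At the start, each trial draws independent uniform numbers $\xi_U,\zeta_{U,W}\in(0,1]$. The trial *buys* the pair $(U,W)$ as soon as
$$\xi_U\le x_U\qquad\text{and}\qquad \xi_U\zeta_{U,W}\le y_{U,W}.$$

The pairs bought by one trial for one $U$ are grouped in order of purchase. The first pair $(U,W)$ starts a bundle of size $2c(U)+c(W)$, which has room for $U$, room for $W$, and $c(U)$ spare units. A later pair $(U,W')$ joins the newest of these bundles if $c(W')$ spare units remain there, and uses them up. Otherwise it starts a new bundle in the same way.

A hit $e$ goes to the bundle of any bought pair with $e\subseteq U\cup W$. If there is no such pair, it gets a bundle of its own, of size $w$.

**The complete algorithm.** We work in phases $i=0,1,\dots$. Phase $i$ runs a fresh copy of COVER$(L)$ with $L=\min\{2^i,n\}$, and ends once that copy has at least $kn^\epsilon p(L)$ misses. Each miss gets a bundle of its own, of size $w$. Whenever a bundle is created, it is placed on the channel whose bundles have the least total size. A request is assigned to the channel of its bundle.

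### 2.2 Analysis

The first lemma says that the misses pay for the hits.

**Lemma 2.1** *On any fixed sequence, every bundle of COVER$(L)$ has size at most $6wp$, and the expected total size of its bundles is $O((|M|+1)\log^2n)$.*

The second says that no filter isolates a small dense set of misses. This remains true if the vertices in some positions are left uncounted, provided that a few misses are set aside. Let $\mu=1+\log_2(2/\eta)=O(\log n)$.

**Lemma 2.2** *Let $F$ be a filter with fewer than $D$ instructions, let $J\subseteq[w]$, and let $c,u$ be integers in $[1,2wp]$. Suppose that $|V_J(F)|\le c$. Then:*

*(a) $|\mathrm{REST}(F,J,c)|\le\mu c$.*

*(b) Every filter $B\subseteq\mathrm{FREE}(F,J,c)$ with $|V_{[w]\setminus J}(B)|\le u$ has $|B|\le\mu u$.*

*In particular, if $F$ has at most $c$ vertices in all, then $|F|\le2\mu c$.*

The main lemma passes from the polynomially many filters to all sets of $L$ topics.

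**Lemma 2.3** *On any sequence of distinct requests, every set of at most $L$ topics contains fewer than $n^\epsilon p(L)$ misses of COVER$(L)$.*

**Theorem 2.4** *For all constants $w\ge2$ and $\epsilon>0$, CHA has a randomized polynomial-time online algorithm that is $O\big(n^{\frac{\sqrt w-1}{\sqrt w+1}+\epsilon}\big)$-competitive against an oblivious adversary.*

### 2.3 Hardness of Approximation

Consider two distributions of $w$-uniform hypergraphs on $[n]$. In the *null* distribution, each edge is present independently with probability $n^{-\beta}$. In the *planted* distribution, we first put each vertex in a set $S$ independently with probability $n^{\gamma-1}$. Edges are then present independently, with probability $n^{-\alpha}$ inside $S$ and $n^{-\beta}$ elsewhere.

**Planted dense subhypergraph hypothesis.** *For all constants $0<\gamma<1/2$, $0<\beta<w-1$ and $\beta\gamma<\alpha<\beta$, no randomized polynomial-time test distinguishes the two distributions with error probability $o(1)$.*

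This hypothesis is unproved. It is a randomly planted version of the dense-versus-random conjectures of [6, 7]. Dhawan, Mao and Wein [8] show that in this range no polynomial of degree $n^{o(1)}$ separates the two distributions, even weakly.

The obstacle to a reduction is that CHA must cover all the edges, so one planted part hardly affects the optimum. We therefore add many parts of our own. A good allocation must expose almost all the parts, and it cannot tell ours from the original.

**Theorem 2.5** *Fix $w\ge2$ and $0<\epsilon<\theta'$. Under the hypothesis for this $w$, no randomized polynomial-time algorithm, online or offline, outputs a solution to every CHA instance with expected maximum load $O(n^{\theta'-\epsilon})L_{OPT}$.*

**Proof** Suppose that such an algorithm exists. Let $\gamma=1/(\sqrt{w+1}+1)$. Then $\gamma<1/2$, $w\gamma^2+2\gamma=1$ and $\theta'=(w-1)\gamma^2$. Set
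$$\beta=(w-1)(1-\gamma),\qquad \alpha=\beta\gamma+\epsilon/4,\qquad g=\gamma+\theta'=1-\gamma-\gamma^2,$$
$$k=\lceil n^{w(1-g)}\rceil,\qquad s=n^{g-\epsilon/2},\qquad d=\lceil\ln n\rceil.$$
Since $\epsilon<\theta'<\beta(1-\gamma)$, we have $\alpha<\beta$, so the hypothesis applies. Substitution gives
$$w-\beta=\gamma+w(1-g),\qquad n^{w\gamma-\alpha}=sn^{\epsilon/4},\qquad s\le n^{1-\gamma}. \tag{2}$$

A *part* $(S_i,H_i)$ consists of a set $S_i$, drawn like $S$, and a hypergraph $H_i$ on $S_i$ with independent edges of probability
$$\frac{n^{-\alpha}-n^{-\beta}}{1-n^{-\beta}}=(1-o(1))n^{-\alpha}.$$
A planted hypergraph is distributed as $G_0\cup H_1$, where $G_0$ is null and $(S_1,H_1)$ is an independent part.

Given a hypergraph $G$, draw independent parts $(S_i,H_i)$ for $2\le i\le k$. Run the algorithm with $k$ channels on the edges of $G\cup H_2\cup\dots\cup H_k$, listed in lexicographic order. Identify each channel with its set of topics. Answer "planted" if some channel $C$ with $|C|\le s$ has a subset $X$ that contains more than $d|X|$ edges of $G$. This can be checked by one minimum-cut computation per channel. The following two claims contradict the hypothesis.

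**Claim 2.6** *If $G$ is null, the test answers "planted" with probability $o(1)$.*

**Claim 2.7** *If $G$ is planted, the test answers "planted" with probability $1-o(1)$.* ■

## 3 The Edge-Partitioning Problem

The channels of an optimal solution to EP may have very different loads, so a single guess $L$ no longer suffices. We offer each request a sequence of increasing prices.

We may assume that $k\le n^w$. There is a *level* for each price $\pi\in\{2^{-\lceil\log_2k\rceil},\dots,\frac12,1\}$. Level $\pi$ has a copy of COVER$(L)$ for every guess $L=\min\{2^i,n\}$ with $p(L)\le\pi k$. A new request visits the levels in increasing order.

> **At level $\pi$**
>
> 1. If the request would be a hit in some copy of this level, give it to one such copy, which places it in a bundle, and stop.
> 2. Otherwise toss a fresh coin that shows heads with probability $\pi$. On heads, give the request to all copies of this level. It is a miss in each.
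> 3. Whatever the coin shows, move on to the next level.

A request that moves on from level $1$ gets a channel of its own. Each bundle fills channels of its own, $k$ requests at a time.

**Theorem 3.1** *For all constants $w\ge2$ and $\epsilon>0$, EP with distinct requests has a randomized polynomial-time online algorithm that is $O(n^{\theta+\epsilon})$-competitive against an oblivious adversary.*

## References

[1] D. Alistarh, J. Iglesias and M. Vojnović. Streaming min-max hypergraph partitioning. *Proc. NIPS*, 1900–1908, 2015.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. A general approach to online network optimization problems. *ACM Transactions on Algorithms*, 2(4), 2006.

[3] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2), 2009.

[4] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *Proc. STOC*, 2010.

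[5] E. Chlamtáč, M. Dinitz, C. Konrad, G. Kortsarz and G. Rabanca. The densest $k$-subhypergraph problem. *Proc. APPROX*, 2016. arXiv:1605.04284.

[6] E. Chlamtáč, M. Dinitz and R. Krauthgamer. Everywhere-sparse spanners via dense subgraphs. *Proc. FOCS*, 2012.

[7] E. Chlamtáč, M. Dinitz and Y. Makarychev. Minimizing the union: tight approximations for small set bipartite vertex expansion. *Proc. SODA*, 2017. arXiv:1611.07866.

[8] A. Dhawan, C. Mao and A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135, 2023.

[9] R. Gandhi, S. Khuller, A. Srinivasan and N. Wang. Approximation algorithms for channel allocation problems in broadcast networks. *Proc. APPROX*, 47–58, 2003.

[10] O. Goldschmidt, D. Hochbaum, A. Levin and E. Olinick. The SONET edge-partition problem. *Networks*, 41:13–23, 2003.

## 4 Appendix

### Proof of Lemma 2.1

Capacities are at most $2wp$, so bundle sizes are at most $6wp$. Let
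$$\Psi=\sum_Uc(U)x_U+\sum_{U,W}c(W)y_{U,W}.$$
Initially $\Psi\le2$. A miss increases $\Psi$ by exactly $\sum_Uz_U<1$. Hence $\Psi\le|M|+2$ at the end.

Fix a trial and a window $U$, and let $\Sigma_U$ be the sum of $c(W)$ over the bought pairs $(U,W)$. Consider any bundle for $U$ other than the first. The pair that starts it, together with the pairs that used spare units of the preceding bundle, contributes more than $c(U)$ to $\Sigma_U$. These groups of pairs are disjoint. So there are at most $1+\Sigma_U/c(U)$ bundles for $U$, and their total size is at most $2c(U)+3\Sigma_U$.

In terms of the final weights, some pair is bought for $U$ with probability at most $x_U$. The product of two independent uniform numbers is at most $y\le1$ with probability $y(1+\ln(1/y))$. So $(U,W)$ is bought with probability at most $y_{U,W}(1+\ln(1/\eta))$. The expected total size is therefore $O(\Psi\log n)$ per trial, and $O(\Psi\log^2n)$ over all trials.

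It remains to count the hits that get their own bundles. Fix a hit $e$, and consider the windows and weights at its arrival. These are not random. Condition on a value $\xi_U\le z_U$. Then $\xi_U\le x_U$, and the pairs $(U,W)$ with $e\subseteq U\cup W$ have been bought independently, with probabilities $\min\{1,y_{U,W}/\xi_U\}$. Since $y_U(e)\ge\xi_U$, at least one has been bought with probability at least $1-\exp(-1)>1/2$.

Different $U$ use independent random numbers, and $\sum_U\min\{1,z_U\}\ge1$. So one trial fails to cover $e$ with probability at most $\exp(-1/2)$, and all trials fail with probability at most $n^{-w}$. The expected number of uncovered hits is at most $1$. ■

### Proof of Lemma 2.2

A weight is raised only when it is at most some $z_U<1$, so all weights stay below $2$. Since $(1+1/c)^c\ge2$, a weight with multiplier $1+1/c$ is raised at most $c\log_2(2/\eta)=(\mu-1)c$ times.

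Let $U=(F,J,c)$. As $|V_J(F)|\le c$, this window always holds all the vertices of $V_J(F)$ seen so far. A member of REST$(F,J,c)$ either brings a new vertex into $U$ or raises $x_U$. The first happens at most $c$ times and the second at most $(\mu-1)c$ times. This proves (a).

For (b), let $W=(B,[w]\setminus J,u)$. At most $u$ members of $B$ bring a new vertex into $W$. Every other member $e$ satisfies $e\subseteq U\cup W$ on arrival and is not charged to $U$, so it raises $y_{U,W}$. Hence $|B|\le u+(\mu-1)u$.

The last assertion follows by taking $J=[w]$, $u=1$ and $B=\mathrm{FREE}(F,J,c)$. ■

### Proof of Lemma 2.3

All sizes refer to the end of the sequence. Since $n$ is large, $\Lambda$ exceeds each of the constants and $O(\log n)$ factors that occur below.

To *split* a filter $B$ at position $j$ with threshold $t\ge1$ is to divide it by RANK into two filters. The *low* one has the members of rank at most $t$, so its $j$-degree is at most $t$. The *high* one has the others, so it has at most $|B|/t$ distinct $j$-vertices. Both bounds pass to subsets. Splitting successively at several positions therefore gives at most $2^w$ pieces, each of which satisfies the low or the high bound at each of those positions.

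A *frame* consists of a filter $F$, a nonempty set $H\subseteq F$, and real numbers $n_1,\dots,n_w\in[p,n]$ such that
$$|V_j(F)|\le n_j\quad\text{and}\quad|V_j(H)|\le n_j^\lambda\qquad\text{for all }j.$$
The set $H$ need not be a filter. The *volume* and the *strength* of the frame are
$$\Phi=p\prod_j\frac{n_j}{p}\qquad\text{and}\qquad\sigma=\frac{|H|}{\Phi^\lambda}.$$
Note that $\Phi\ge n_j\ge1$ for each $j$.

Suppose that some set of at most $L=n^\lambda$ topics contains a set $H$ of at least $n^\epsilon p$ misses. Then $F=M$ and $n_1=\dots=n_w=n$ give a frame. The definition of $p$ gives $\Phi^\lambda=(n^w/p^{w-1})^\lambda=p$, so this frame has strength at least $n^\epsilon=\Lambda^{2w+9}$.

Let $\kappa=2^{w+3}wr$. An *improvement* of a frame is another frame such that:

- its filter is obtained by appending at most $3r^3$ instructions to the program of $F$;
- the quantity $|F|\prod_jn_j$ drops by a factor of at least $\Lambda$;
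- the strength drops by a factor of at most $\kappa$.

We always have $1\le|F|\prod_jn_j\le n^{2w}<\Lambda^{2r}$. So after fewer than $2r$ improvements we reach a frame that has none. Fix this frame and write $f=|F|$. Then
$$\sigma\ge\Lambda^{2w+9}/\kappa^{2r}\ge\Lambda^{2w+8},\qquad f\ge|H|\ge\sigma\ge\Lambda^2. \tag{3}$$
The program of $F$ can still be extended by $3r^3$ instructions without exceeding $D$. We derive a contradiction in four steps.

**Step 1: $F$ is not much larger than the volume.** Use BLOCK at each position in turn to cut $F$ into at most $\prod_j(2n_j/p)$ filters, each with at most $\lceil p\rceil\le2p$ vertices per position. By Lemma 2.2, each has at most $4\mu wp$ members. Hence
$$f\le\Lambda\Phi. \tag{4}$$

**Step 2: Setting aside the positions of high degree.** Split $F$ at every position $j$ with threshold $t_j=\Lambda^2\max\{1,f/n_j\}$. Choose a piece $F_1$ with $|F_1\cap H|\ge2^{-w}|H|$. Let $J$ be the set of positions at which it is high, and let $I=[w]\setminus J$. For $j\in J$,
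$$|V_j(F_1)|\le f/t_j=\min\{f,n_j\}/\Lambda^2.$$

We claim that $n_j/\Lambda^2<p$ for all $j\in J$. Otherwise let $s=n_j/\Lambda^2\ge p$. Keep only the members of $F_1\cap H$ at its $\lfloor s^\lambda\rfloor$ $j$-vertices of largest degree, or keep all if it has fewer $j$-vertices. This retains at least a fraction $\frac12(s/n_j)^\lambda$ of $F_1\cap H$. With the filter $F_1$ and with $s$ in place of $n_j$, we get a frame of strength at least $\sigma/2^{w+1}$. It is an improvement, which is impossible.

Thus $|V_J(F_1)|\le c$, where $c=\lfloor w\min\{f/\Lambda^2,p\}\rfloor\ge1$. By Lemma 2.2(a), REST$(F_1,J,c)$ has at most $\mu c\le f/\Lambda$ members. If it contained half of $F_1\cap H$, it would also give an improvement. So for
$$F^*=\mathrm{FREE}(F_1,J,c),\qquad H_0=F^*\cap H,$$
we have $|H_0|\ge|H|/2^{w+1}$.

We record two properties of $F^*$. The first follows from the choice of $t_j$, from (4) and from $\Phi\ge n_j$. The second follows from Lemma 2.2(b).

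**(P1)** For $j\in I$, the $j$-degree of $F^*$ is at most $\Lambda^3\Phi/n_j$.

**(P2)** If $1\le v\le p$ and a filter $B\subseteq F^*$ has $|V_j(B)|\le v$ for all $j\in I$, then $|B|\le\mu wv$.

In particular $I\ne\emptyset$, since otherwise (P2) would give $|H_0|\le\mu w$, contrary to (3).

**Step 3: Accounting for the arrival order.** A filter that reaches a vertex late may capture few of its requests. To control this, put
$$d_j=\frac{|H_0|}{2wr\,n_j^\lambda}\ \ge\ \frac{2\sigma}{\kappa}\Big(\frac{\Phi}{n_j}\Big)^\lambda. \tag{5}$$
For $i=1,\dots,r$, let $H_i$ consist of those $e\in H_{i-1}$ such that, for every $j$, at least $d_j$ members of $H_{i-1}$ contain $e_j$ and arrive no earlier than $e$.

At each $j$-vertex, fewer than $d_j$ members fail this test. Hence $|H_{i-1}\setminus H_i|\le\sum_jn_j^\lambda d_j=|H_0|/(2r)$, and so $|H_r|\ge|H_0|/2$. For $i\ge1$, the definition of $H_i$ gives
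$$|\mathrm{FOLLOW}(F^*,B,j)\cap H_{i-1}|\ \ge\ d_j\,|V_j(B\cap H_i)|. \tag{6}$$
More precisely, each vertex of $V_j(B\cap H_i)$ lies in at least $d_j$ of the members counted on the left.

**(P3)** Let $B$ be obtained by appending at most $2r^3$ instructions to the program of $F^*$. If $s\ge p$ and $|V_j(B)|\le s$, then $|V_j(B\cap H_1)|\le\Lambda s^\lambda$.

If $s>n_j/\Lambda$, this follows from $|V_j(H)|\le n_j^\lambda$. Suppose that $s\le n_j/\Lambda$ and that (P3) fails. The filter $F'=\mathrm{FOLLOW}(F^*,B,j)$ has at most $s$ distinct $j$-vertices. Choose $\lfloor s^\lambda\rfloor$ vertices of $V_j(B\cap H_1)$, and let $H'$ consist of the members of $F'\cap H_0$ at these vertices. By (5),
$$|H'|\ge d_js^\lambda/2\ge(\sigma/\kappa)(\Phi s/n_j)^\lambda.$$
With $s$ in place of $n_j$, the pair $F',H'$ is thus a frame of strength at least $\sigma/\kappa$. Its program extends that of $F$ by at most $(w+1)+2r^3+1\le3r^3$ instructions. It is an improvement, and this contradiction proves (P3).

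**Step 4: Amplification.** For a nonempty filter $B\subseteq F^*$, define
$$Q_i(B)=\frac{|B\cap H_i|}{|B|^\lambda}.$$
By (3) and (4), $Q_r(F^*)\ge\sigma/(2^{w+2}\Lambda)\ge1$. We perform $r$ rounds, for $i=r,r-1,\dots,1$, starting from $F^*$. A round takes a filter $B\subseteq F^*$ with $Q_i(B)>0$, appends at most $2r^2$ instructions, and produces a filter $B'\subseteq F^*$ with
$$Q_{i-1}(B')\ge\Lambda\,Q_i(B). \tag{7}$$
Thus (P3) applies to all the filters involved. After the last round, some filter has $Q_0\ge\Lambda^r>n^w$. This is impossible, since $Q_0(B)\le|B|\le n^w$.

It remains to describe a round. We first shrink $B$ until its $j$-degree is at most $\Lambda^2$ for some $j\in I$. Let $b$ be the size of the current filter $B$, and call a position $j$ *fixed* if $|V_j(B)|=1$. If $b\le\Lambda^2$ we stop, as any $j\in I$ will do. Otherwise we split $B$ at every unfixed position of $I$, with threshold $t=\max\{\Lambda^2,b/p\}$. Let $B_1$ be a piece containing at least a $2^{-w}$ fraction of $B\cap H_i$. Then $Q_i(B_1)\ge2^{-w}Q_i(B)$.

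*Case I: $B_1$ is high at every position that was split.* Let $v=b/t=\min\{b/\Lambda^2,p\}\ge1$. Then $|V_j(B_1)|\le v$ for every $j\in I$, including the fixed positions. By (P2), $|B_1|\le\mu wb/\Lambda^2\le b/\Lambda$. We continue with $B_1$.

*Case II: $B_1$ is low at some position $j$, and $t=\Lambda^2$.* We stop with $B_1$.

*Case III: $B_1$ is low at some position $j$, and $t=b/p>\Lambda^2$.* The filters RANK$(B_1,j,a,2a-1)$, for the powers of two $a\le b/p$, partition $B_1$. One of them, $B_2$, contains an $\Omega(1/\log n)$ fraction of $B_1\cap H_i$. Its $j$-degree is at most $a$, and $|V_j(B_2)|\le b/a$.

Since $b/a\ge p$ and $H_i\subseteq H_1$, property (P3) gives $|V_j(B_2\cap H_i)|\le\Lambda(b/a)^\lambda$. Use BLOCK to keep the members of $B_2$ at the single $j$-vertex that lies in the most members of $B_2\cap H_i$. The resulting filter $B_3$ has at most $a$ members, so
$$Q_i(B_3)\ge\frac{|B_2\cap H_i|}{\Lambda(b/a)^\lambda a^\lambda}\ge\frac{Q_i(B)}{\Lambda^2}.$$
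We continue with $B_3$, in which position $j$ has become fixed.

Case I occurs fewer than $r$ times, Case II at most once, and Case III at most $w$ times. So the process stops with a filter $\hat B$ whose $j$-degree is at most $\Lambda^2$ for some $j\in I$. Over the whole process, $Q_i$ drops by a factor of at most $2^{wr}\Lambda^{2w}\le\Lambda^{2w+1}$.

Now let $B'=\mathrm{FOLLOW}(F^*,\hat B,j)$. By (P1) and (6),
$$|B'|\le|\hat B|\,\Lambda^3\Phi/n_j,\qquad|B'\cap H_{i-1}|\ge d_j|\hat B\cap H_i|/\Lambda^2.$$
By (5), $d_j\ge(\sigma/\Lambda)(\Phi/n_j)^\lambda$. Using $\lambda\le1$ and (3), we get
$$Q_{i-1}(B')\ge\frac{\sigma}{\Lambda^6}\,Q_i(\hat B)\ge\Lambda^{2w+2}Q_i(\hat B),$$
which gives (7). The round uses at most $(r+w)(w+2)+1\le2r^2$ instructions. ■

### Proof of Theorem 2.4

Consider a phase with $L\ge L_{OPT}$. Each miss is contained in the topic set of one of the $k$ optimal channels. By Lemma 2.3, there are fewer than $kn^\epsilon p(L)$ misses, so the phase never ends. The guesses used therefore sum to $O(L_{OPT})$. By (1), their values $p(L)$ sum to $O(n^\theta L_{OPT})$.

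The phases do not depend on the random choices, and each has at most $kn^\epsilon p(L)+1$ misses. By Lemma 2.1, the expected total size of all bundles, including those of the misses, is $O(kn^{\theta+\epsilon}L_{OPT}\log^2n)$.

A new bundle always goes to a channel of least total size. So the maximum load is at most the total size divided by $k$, plus the largest size of a bundle. Its expectation is $O(n^{\theta+\epsilon}L_{OPT}\log^2n)$. Running the algorithm with $\epsilon/2$ in place of $\epsilon$ absorbs the logarithms.

There are $n^{O(wD)}$ filters, windows and weights, and each is updated in polynomial time per request. Polynomially many bits of precision suffice for the random numbers. ■

### Proof of Claim 2.6

Let $|X|=x\le s$. The number of edges of $G$ inside $X$ is binomial. Its mean is at most $x\,s^{w-1}n^{-\beta}\le x$, by (2). It therefore exceeds $dx$ with probability at most $(3/d)^{dx}$. The union bound over all such $X$ gives $\sum_{x\ge1}\big(n(3/d)^d\big)^x=o(1)$. ■

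### Proof of Claim 2.7

Write $G=G_0\cup H_1$. By the Chernoff bound and (2), the following hold with probability $1-o(1)$:

- $G_0$ has $O(n^{w-\beta})=O(kn^\gamma)$ edges;
- every $S_i$ has $\Theta(n^\gamma)$ vertices;
- every $H_i$ has $\Omega(sn^{\epsilon/4})$ edges.

Putting $H_i$ on channel $i$ and spreading the edges of $G_0$ evenly then shows that $L_{OPT}=O(n^\gamma)$. On such an input the algorithm has expected maximum load $O(n^{g-\epsilon})=o(s)$. By Markov's inequality, all its channels have at most $s$ topics with probability $1-o(1)$.

For a fixed set $C$ with $|C|\le s$, let $h_i(C)$ be the number of edges of $H_i$ inside $C$, and put
$$Y_i(C)=\min\{h_i(C),\ d\,|C\cap S_i|\}.$$
We have $\exp(Y_i(C)/d)\le1+h_i(C)\exp(|C\cap S_i|)$. Write $q=n^{\gamma-1}$, so that $qs\le1$. Summing over the possible edges inside $C$ gives
$$\mathbf E[\exp(Y_i(C)/d)]\le1+s^wn^{-\alpha}(3q)^w(1+2q)^s=1+O\big((s/n)^w\,sn^{\epsilon/4}\big).$$
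The parts are independent, and $k(s/n)^w=O(n^{-w\epsilon/2})$. Hence $\mathbf E[\exp(\sum_iY_i(C)/d)]\le\exp(O(s))$. There are at most $(n+1)^s$ sets $C$. By Markov's inequality and the union bound, with probability $1-o(1)$,
$$\sum_{i=1}^kY_i(C)\le3ds\ln n\qquad\text{for all }C\text{ with }|C|\le s. \tag{8}$$

Call part $i$ *exposed* if some output channel $C$ with $|C|\le s$ has $h_i(C)>d|C\cap S_i|$. Suppose that all the events above hold. If part $i$ is not exposed, then $Y_i(C)=h_i(C)$ for every output channel. Every edge of $H_i$ lies in some channel, so $|H_i|\le\sum_CY_i(C)$, where the sum is over the $k$ channels. By (8), the numbers $|H_i|$ of the unexposed parts sum to at most $3kds\ln n$. There are thus only $O(kn^{-\epsilon/4}\log^2n)=o(k)$ unexposed parts.

The parts are independent and identically distributed, and the input of the algorithm is a symmetric function of them. So all parts have the same probability of being exposed, and this probability is $1-o(1)$. If part $1$ is exposed by $C$, then $X=C\cap S_1$ makes the test answer "planted". ■

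### Proof of Theorem 3.1

Let $A_\pi$ be the number of requests that reach level $\pi$. A bundle of this level has size $z\le6w\pi k$. If it receives $a$ requests, its channels have total load at most $z\lceil a/k\rceil\le z+6w\pi a$.

The level has $O(\log n)$ copies, and each has at most $\pi\mathbf E[A_\pi]$ misses in expectation. The sequence given to a copy depends on the coins, but not on the numbers $\xi,\zeta$. So Lemma 2.1 applies after conditioning on the coins. The requests that move on from level $1$ cost at most $wA_1$. The expected total cost is therefore
$$O(\log^3n)\sum_\pi\big(\pi\,\mathbf E[A_\pi]+1\big). \tag{9}$$

Consider a channel of an optimal solution, with load $\ell\ge1$, and choose a guess $L$ with $\ell\le L\le2\ell$. We bound the contribution of its at most $k$ requests to $\pi\mathbf E[A_\pi]$.

If $\pi k<2p(L)$, the contribution is less than $2p(L)$. This case includes the lowest level, where $\pi k\le1$.

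Otherwise level $\pi/2$ exists and has a copy of COVER$(L)$. A request reaches level $\pi$ exactly when it tosses a coin at level $\pi/2$, and heads makes it a miss of that copy. Each coin is independent of the decision to toss it. So the contribution equals twice the expected number of this channel's requests that are misses of that copy. By Lemma 2.3, this is at most $2n^\epsilon p(L)$.

In both cases the contribution is at most $4n^{\theta+\epsilon}\ell$, by (1). Summing over the optimal channels and the $O(\log n)$ levels, we find that (9) is $O(n^{\theta+\epsilon}\log^4n)$ times the optimum. Using $\epsilon/2$ in place of $\epsilon$ gives the stated ratio. There are $O(\log^2n)$ copies of COVER, so the running time is polynomial. ■
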